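# Saddle-Point Criteria of Continuous Time Programming: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

The theorem of the alternative of Singh and Farr, and the two necessary saddle-point criteria deduced from it, are false when multipliers are required to be nontrivial. They therefore cannot be proved at full strength. For the same convex, nondifferentiable problem we give a condition that is necessary and sufficient for their conclusions. We also give a short proof of the Kuhn–Tucker criterion, with a sharp bound on the multiplier, assuming a locally bounded kernel and a Slater condition in which the past of the solution is held fixed.

## 1. INTRODUCTION

Continuous time programming grew out of Bellman's bottleneck processes [3], which lead to the following problem.

LINEAR PROBLEM. Maximize

$$\int_0^T a'(t)z(t)\,dt$$

over bounded measurable $z\ge 0$, subject to

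$$B(t)z(t)\le c(t)+\int_0^t N(t,s)z(s)\,ds,\qquad 0\le t\le T.$$

Its duality theory was developed by Tyndall [13] and Levinson [9]. Farr and Hanson [6] admitted differentiable nonlinear constraints. Singh and Farr [12] dropped differentiability. Under convexity they asserted a theorem of the alternative, and from it they derived Fritz John and Kuhn–Tucker saddle-point criteria with multipliers in $L^\infty$.

Zalmai [14] later stated a related transposition theorem. Arutyunov, Zhukovskiy and Marinković [1] showed that it fails and proved theorems of the alternative under a regularity condition. Jović and Marinković [8] used this work to obtain saddle-point criteria for pointwise constraints. In control theory it is well known that nonregular constraints may require multipliers that are not functions; see Becerril and Cortez [2]. For smooth pointwise constraints, do Monte, Moreira and de Oliveira [5] give asymptotic conditions that need no constraint qualification.

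Our aim was a simpler proof of the necessary criteria of [12] as stated. That aim cannot be met, because a linear problem in one variable contradicts them (Theorem 3). We prove instead, under the convexity and integrability assumptions of [12]:

- a valid theorem of the alternative, and from it the conclusions of [12] in exactly the cases where they are true (Theorems 4 and 5);
- the Kuhn–Tucker conclusion with an explicit bound, for a locally bounded kernel and under a qualification stronger than Karlin's (Theorem 6);
- an approximate conclusion on bounded sets, with no qualification, when the constraints are imposed almost everywhere (Theorem 7).

The complete proof of Theorem 6 consists of one separation and one explicit convex combination. It uses no subdifferentials, measurable selections or finitely additive measures. The ideas taken from earlier work are credited where they occur.

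## 2. SUFFICIENT OPTIMALITY CRITERIA

Let $D^n$ be the space of bounded measurable functions $[0,T]\to\mathbb R^n$, and let $D^n_+$ be its nonnegative cone. Throughout, $Z$ stands for either $D^n_+$ or $D^n$. Both occur in [12], and every result below holds for either choice.

We are given $\phi:\mathbb R^n\to\mathbb R$ and $\mathbb R^m$-valued functions $f(x)$, $c(t)$, $g(s,t,x)$, where $x\in\mathbb R^n$ and $0\le s\le t\le T$.

MAXIMIZATION PROBLEM (MP). Maximize

$$l(z)=\int_0^T\phi(z(t))\,dt$$

over $z\in Z$, subject to

$$H_z(t):=f(z(t))-c(t)-\int_0^t g(s,t,z(s))\,ds\le 0,\qquad 0\le t\le T. \tag{1}$$

As in [12], for every $z\in D^n$ these Lebesgue integrals are assumed to exist and be finite, and $H_z$ is assumed to lie in $(L^1[0,T])^m$. We call $z\in Z$ *feasible* if it satisfies (1). An *a.e. solution* is a solution of the problem in which (1) is required only almost everywhere.

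*Notation.* Vector inequalities are componentwise, a prime denotes transposition, and $\mathbf 1=(1,\dots,1)'$. We write

$$\langle r,y\rangle=\int_0^T r'(t)y(t)\,dt,\qquad G(z,r_0,r)=-r_0\,l(z)+\langle r,H_z\rangle .$$

FRITZ JOHN SADDLE-POINT PROBLEM (FJSP). Find $\bar z\in Z$, $\bar r_0\ge0$ and $\bar r\in D^m_+$ with

$$G(\bar z,\bar r_0,r)\le G(\bar z,\bar r_0,\bar r)\le G(z,\bar r_0,\bar r)\qquad\text{for all } r\in D^m_+,\ z\in Z.$$

The multiplier $(\bar r_0,\bar r)$ is *trivial* if $\bar r_0=0$ and $\bar r=0$ a.e.

KUHN–TUCKER SADDLE-POINT PROBLEM (KTSP). Find $(\bar z,\bar u)$ such that $(\bar z,1,\bar u)$ solves FJSP.

The two results of this section condense arguments found in [12].

**LEMMA 1.** *Let $\bar z\in Z$ satisfy (1) a.e., and let $\bar r_0\ge0$ and $\bar r\in D^m_+$. Then $(\bar z,\bar r_0,\bar r)$ solves FJSP if and only if*

$$\bar r_0\,(l(z)-l(\bar z))\le\langle\bar r,H_z\rangle\qquad\text{for all }z\in Z. \tag{2}$$

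*In that case $\langle \bar r,H_{\bar z}\rangle=0$.*

*Proof.* We have $\langle r,H_{\bar z}\rangle\le0$ for all $r\ge0$. Either condition therefore forces $\langle\bar r,H_{\bar z}\rangle=0$: put $r=0$ in FJSP, or $z=\bar z$ in (2). Given this equality, the left inequality of FJSP is automatic and the right one is (2). ∎

**THEOREM 2 (Sufficiency).** *If $(\bar z,\bar u)$ solves KTSP, then $\bar z$ is an a.e. solution of MP.*

*Proof.* Taking $r=\bar u+u$ gives $\langle u,H_{\bar z}\rangle\le0$ for all $u\in D^m_+$, so $H_{\bar z}\le0$ a.e. By (2), $l(z)\le l(\bar z)$ whenever $z\in Z$ and $H_z\le0$ a.e. ∎

## 3. NECESSARY OPTIMALITY CRITERIA

From now on we make the convexity assumptions of [12].

- A1. $\phi$ is concave.
- A2. Each $f_i$ is convex.
- A3. Each $g_i(s,t,\cdot)$ is concave.

These functions are finite on $\mathbb R^n$ and hence continuous.

KARLIN'S CONSTRAINT QUALIFICATION. If $r\in D^m_+$ and $\langle r,H_z\rangle\ge0$ for all $z\in Z$, then $r=0$ a.e.

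Theorems 7, 8 and 9 of [12] assert, respectively, the following about a solution $\bar z$ of MP.

- (a) Some multiplier satisfies (2). (This is stated for $Z=D^n$.)
- (b) Some multiplier solves FJSP together with $\bar z$.
- (c) Under Karlin's qualification, some $\bar u\in D^m_+$ solves KTSP together with $\bar z$.

If the trivial multiplier is admitted, (a) and (b) hold at every feasible point and say nothing. Likewise, if a function supported on a null set counted as nonzero, Karlin's qualification could never hold. The meaningful reading, and the one needed in [12] to deduce (c), is that the multiplier in (a) and (b) is nontrivial.

**THEOREM 3.** *On this reading (a), (b) and (c) are false, even for linear problems with constant coefficients.*

*Proof.* Take $n=m=T=1$, $\phi(x)=x$, $f=0$, $c=1$ and $g(s,t,x)=-x$. Then

$$l(z)=\int_0^1z(t)\,dt,\qquad H_z(t)=\int_0^tz(s)\,ds-1 .$$

Since $H_z$ is continuous and $H_z(1)=l(z)-1$, the function $\bar z\equiv1$ is both a solution and an a.e. solution. Karlin's qualification holds because $H_0\equiv-1$.

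Suppose (2) holds. The choice $z\equiv1$ gives $\int_0^1\bar r(t)(t-1)\,dt\ge0$, so $\bar r=0$ a.e. The choice $z\equiv2$ then gives $\bar r_0=0$. This refutes (a), and by Lemma 1 it also refutes (b) and (c). ∎

*Remark.* The proof in [12] separates two sets in $\mathbb R\times(L^\infty)^m$. In its formula (7) it then writes the separating functional as integration against a bounded function, which is not possible in general. Our example needs a unit mass at $t=1$. This phenomenon is known: with $f(x)=(1-x)^2$ in place of $f=0$, the example becomes the control problem reproduced in [2, Example 3.3].

We shall separate in $L^1$, whose dual is $L^\infty$. The open set needed for separation comes from a penalty on the constraint violation

$$v_z(t)=\max\{0,H_{z,1}(t),\dots,H_{z,m}(t)\}.$$

The next theorem is an instance of the Hahn–Banach–Lagrange principle of Simons [11]. We prove it directly.

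**THEOREM 4 (Alternative).** *Let $Y\subset Z$ be nonempty and convex, let $\alpha\in\mathbb R$, and let $w\in D^1_+$. Exactly one of the following holds.*

(I) *Some $z\in Y$ satisfies $l(z)-\alpha>\int_0^Tw\,v_z\,dt$.*

(II) *Some $u\in D^m_+$ with $\sum_iu_i\le w$ satisfies $l(z)-\alpha\le\langle u,H_z\rangle$ for all $z\in Y$.*

*Proof.* For $u$ as in (II) we have $u'H_z\le wv_z$, so (I) and (II) exclude each other. Suppose (I) fails. The functional

$$p(y)=\int_0^Tw\max\{0,y_1,\dots,y_m\}\,dt$$

is continuous, sublinear and nondecreasing on $(L^1)^m$. In $\mathbb R\times(L^1)^m$ consider

$$V=\{(a,y):a>p(y)\},$$

$$W=\{(a,y):a\le l(z)-\alpha\text{ and }y\ge H_z\text{ a.e., for some }z\in Y\}.$$

The set $V$ is an open convex cone, and $W$ is convex by A1–A3. They are disjoint because (I) fails and $p$ is nondecreasing.

Two disjoint nonempty convex sets in a normed space, one of them open, are separated by a nonzero continuous linear functional. Since $V$ is an open cone, we may take this functional positive on $V$ and nonpositive on $W$. It has the form $\rho a-\langle u,y\rangle$ with $u\in(L^\infty)^m$. As $(1,0)\in V$, we have $\rho>0$, and we scale so that $\rho=1$. Thus

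$$\langle u,y\rangle\le p(y)\quad(y\in(L^1)^m),\qquad l(z)-\alpha\le\langle u,H_z\rangle\quad(z\in Y).$$

In the first inequality take $y=-\chi_Ee_i$ and $y=\chi_E\mathbf 1$, where $E$ is any measurable set and $e_i$ is a coordinate vector. This gives $u_i\ge0$ and $\sum_iu_i\le w$ a.e. Setting $u=0$ on the exceptional null set yields (II). ∎

We can now say exactly when (a), (b) and (c) are true. Part (i) below is the $L^1$ form of the classical stability criterion for multipliers; see Gale [7] and Simons [11]. Dolgopolik [4] relates exact penalties to the regularity of multipliers in control problems.

**THEOREM 5.** *Let $\bar z$ be feasible, and consider the condition*

$$\text{there is }M\ge0\text{ such that }\quad l(z)-l(\bar z)\le M\int_0^Tv_z\,dt\quad\text{for all }z\in Z. \tag{P}$$

(i) *KTSP has a solution $(\bar z,\bar u)$ if and only if (P) holds.*

(ii) *FJSP has a solution $(\bar z,\bar r_0,\bar r)$ with a nontrivial multiplier if and only if (P) holds or Karlin's qualification fails.*

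*Proof.* For (i), combine Lemma 1 with Theorem 4, taking $Y=Z$, $\alpha=l(\bar z)$ and $w\equiv M$. When $\bar u$ is given, take $M=\sup_t\sum_i\bar u_i(t)$.

For (ii), division by $\bar r_0$ and part (i) show that a multiplier with $\bar r_0>0$ exists exactly when (P) holds. By (2), a nontrivial multiplier with $\bar r_0=0$ exists exactly when Karlin's qualification fails. ∎

It remains to derive (P) from a condition that can be checked on the constraints. The usual Slater condition is not enough, since $H_0\equiv-1$ in Theorem 3. We require that slack can be created at each instant by changing only the present value of $\bar z$.

FIXED-HISTORY SLATER QUALIFICATION AT $\bar z$. There are $\hat z\in Z$ and $\delta>0$ such that

$$f(\hat z(t))+\delta\mathbf 1\le c(t)+\int_0^tg(s,t,\bar z(s))\,ds,\qquad0\le t\le T. \tag{3}$$

This is a derivative-free counterpart of the regularity condition for mixed constraints in control theory [2, Definition 2.8]. Two cases are immediate.

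- If $g=0$, it is the uniform Slater condition.
- If $Z=D^n_+$, $f(0)=0$, $g(s,t,x)\ge0$ for $x\ge0$, and $c\ge\delta\mathbf 1$, it holds with $\hat z=0$. These are the sign conditions of [12, Theorem 6], with $c\ge0$ strengthened.

**THEOREM 6.** *Let $\bar z$ solve MP and satisfy (3), and let $g$ be bounded on bounded sets. Choose $K,L\ge0$ such that, for all $i$ and all $s\le t$,*

$$g_i(s,t,\bar z(s))-g_i(s,t,\hat z(s))\le K,\qquad\phi(\bar z(t))-\phi(\hat z(t))\le L .$$

*Then there is $\bar u\in D^m_+$ such that $(\bar z,\bar u)$ solves KTSP, $\langle\bar u,H_{\bar z}\rangle=0$, and*

$$\sum_{i=1}^m\bar u_i(t)\le w(t):=\frac L\delta\,e^{K(T-t)/\delta},\qquad0\le t\le T. \tag{4}$$

Such $K$ and $L$ exist because $\bar z$ and $\hat z$ are bounded. The proof restores feasibility by mixing with a Slater point, as in Zangwill [15] and Robinson [10]. Here the mixing weight depends on time and solves a Gronwall equation. Gronwall estimates were already used in this subject by Levinson [9].

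*Proof.* Fix $z\in Z$. We have $H_z\le H_z-H_{\bar z}$, and the right side is bounded, so $v_z$ is bounded. Put

$$\Lambda(t)=\frac1\delta\int_0^te^{K(t-s)/\delta}v_z(s)\,ds,\qquad\lambda=\frac{v_z+K\Lambda}{\delta}.$$

Then $\lambda\in D^1_+$. Also $\Lambda$ is absolutely continuous with derivative $\lambda$ a.e., so $\Lambda(t)=\int_0^t\lambda(s)\,ds$. Choose $\varepsilon>0$ with $\varepsilon(1+\lambda)\le1$ on $[0,T]$, and form the pointwise convex combination

$$y=(1-\varepsilon-\varepsilon\lambda)\,\bar z+\varepsilon z+\varepsilon\lambda\,\hat z\ \in Z .$$

By A2 and A3,

$$\begin{aligned}H_y(t)\le{}&(1-\varepsilon)H_{\bar z}(t)+\varepsilon H_z(t)+\varepsilon\lambda(t)\,[f(\hat z(t))-f(\bar z(t))]\\&+\varepsilon\int_0^t\lambda(s)\,[g(s,t,\bar z(s))-g(s,t,\hat z(s))]\,ds .\end{aligned}$$

By (3), the first bracket is at most $-H_{\bar z}(t)-\delta\mathbf 1$. The second is at most $K\mathbf 1$. Hence

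$$H_y\le(1-\varepsilon-\varepsilon\lambda)H_{\bar z}+\varepsilon\,(v_z-\delta\lambda+K\Lambda)\,\mathbf 1=(1-\varepsilon-\varepsilon\lambda)H_{\bar z}\le0 ,$$

so $y$ is feasible. The optimality of $\bar z$ and A1 now give

$$0\ge l(y)-l(\bar z)\ge\varepsilon\,(l(z)-l(\bar z))-\varepsilon L\Lambda(T).$$

Therefore

$$l(z)-l(\bar z)\le L\Lambda(T)=\int_0^Tw\,v_z\,dt\qquad\text{for every }z\in Z .$$

Thus (I) of Theorem 4 fails for $Y=Z$ and $\alpha=l(\bar z)$. Alternative (II) supplies $\bar u$, and Lemma 1 completes the proof. ∎

*Remark (null sets).* The theorem also holds for an a.e. solution, with (3) assumed a.e. Redefine $v_z$ to be zero on the null set where $\bar z$ violates (1), and read the estimates for $H_y$ almost everywhere.

*Remark (the bound is attained).* Take $n=m=1$, $\phi(x)=Lx$, $f(x)=\delta x$, $g(s,t,x)=Kx$ and $c(t)=\delta-Kt$. Then $\bar z\equiv1$ is feasible and satisfies (3) with $\hat z\equiv0$. By Fubini's theorem, (2) for the multiplier $(1,u)$ reads

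$$\int_0^T(z(t)-1)\Big(\delta u(t)-K\int_t^Tu(s)\,ds-L\Big)dt\ge0\qquad\text{for all }z\in Z .$$

This holds exactly when the second factor vanishes a.e., that is, when $u=w$ a.e. So $\bar z$ is optimal, and its only multiplier gives equality in (4) a.e.

*Remark (a uniform $\delta$ is needed).* Take $n=m=T=1$, $\phi(x)=x$, $f(x)=x^2$, $g=0$ and $c(t)=t^2$. Then $\bar z(t)=t$ is a solution. We have $f(0)<c(t)$ for all $t>0$, so Karlin's qualification holds. For $z=\bar z+h\chi_{[0,h]}$ with $0<h<1$,

$$l(z)-l(\bar z)=h^2,\qquad\int_0^1v_z\,dt=2h^3 .$$

Thus (P) fails, and by Theorem 5 there is no nontrivial bounded multiplier.

Finally, Theorem 4 gives an approximate form of (2) that needs neither a qualification nor a bound on $g$. Compare the asymptotic conditions of [5].

**THEOREM 7.** *Let $\bar z$ be an a.e. solution of MP with values in $[-R,R]^n$. Let $Y$ be the set of all $z\in Z$ with values in this cube, and let $\eta>0$. Then there is $u\in D^m_+$ such that*

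$$l(z)-l(\bar z)\le\eta+\langle u,H_z\rangle\qquad\text{for all }z\in Y .$$

*Proof.* Suppose not, and put $\alpha=l(\bar z)+\eta$. For $k=1,2,\dots$, Theorem 4 with $w\equiv k$ gives $z_k\in Y$ with

$$l(z_k)>\alpha+k\int_0^Tv_{z_k}\,dt .$$

Since $l$ is bounded on $Y$, we have $\int_0^T v_{z_k}\,dt\le C/k$ for a constant $C$.

A subsequence of $(z_k)$ converges weakly in $(L^2)^n$. By Mazur's lemma, suitable convex combinations $y_k$ of $\{z_j:j\ge k\}$ converge in norm. Passing to a subsequence, we may assume that $y_k\to y\in Y$ a.e. By A1–A3,

$$l(y_k)\ge\alpha,\qquad\int_0^Tv_{y_k}\,dt\le C/k .$$

A concave function $\psi$ on the cube lies between $\mu$ and $2\psi(0)-\mu$, where $\mu$ is its least value at a vertex. Applied to $g_i(s,t,\cdot)$, this bounds $|g_i(s,t,y_k(s))|$, for each $t$, by an integrable function of $s$ independent of $k$. Dominated convergence gives $l(y_k)\to l(y)$ and $H_{y_k}\to H_y$ a.e.

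By Fatou's lemma, $v_y=0$ a.e. So $y$ satisfies (1) a.e. and $l(y)\ge l(\bar z)+\eta$, a contradiction. ∎

The example of Theorem 3 shows that neither $\eta$ nor the bound $R$ can be removed. Its proof rules out $\eta=0$ when $R=2$. Moreover, for any $u\in D^1_+$,

$$l(z)-\langle u,H_z\rangle=\int_0^1z(s)\Big(1-\int_s^1u(t)\,dt\Big)ds+\int_0^1u(t)\,dt .$$

The factor multiplying $z(s)$ is positive near $s=1$, so this expression is unbounded above on $Z$.
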